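# Public Goods Games with Many Production Levels Capture Every Problem in PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network games in which identical players choose a quantity of a public good from a finite menu, pay a fixed price per unit, and receive a nondecreasing benefit from the total quantity in their neighborhood. For the binary best-shot game, Do Dinh and Hollender (2024) showed that computing an $\varepsilon$-well-supported equilibrium jumps from PPAD-hard to trivial at a single value of $\varepsilon$. We show that no such threshold law holds in general, unless PPAD = FP.

There is one fixed, very large menu with the following property. Take any approximation problem whose error is a polynomial-time computable dyadic number and whose exact version is in PPAD. For a suitable price and non-concave benefit function, computing an $\varepsilon$-Nash equilibrium is polynomial-time Turing equivalent to solving that problem with error $\varepsilon$, simultaneously for all $\varepsilon\in[0,1)$. Payoffs are not normalized. The result also holds for well-supported equilibria, and for both directed and undirected networks. Thus every problem in PPAD is equivalent to the equilibrium problem of some public good, and tight thresholds can be uncomputable numbers. If PPAD ≠ FP, there is a public good for which any two values of $\varepsilon$ in $[0,1)$ give inequivalent problems.

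## 1 Introduction

In a public goods game on a network, each player decides how much of a good to produce, and her neighbors enjoy her production for free [BK07]. We consider the homogeneous version, in which players differ only in their position in the network. Player $v$ chooses a quantity $a_v$ from a finite menu $E\subset\mathbb N$ and receives
$$u_v(a)=b\Big(a_v+\sum_{z\in N(v)}a_z\Big)-p\cdot a_v ,$$
where $N(v)$ is her set of in-neighbors, $b$ is a nondecreasing benefit function, and $p$ is the unit price. The triple $(E,b,p)$ is fixed, and the input is the network. The *best-shot* game is the case $E=\{0,1\}$, $b(x)=\min\{x,1\}$ and $p\in(0,1)$.

Papadimitriou and Peng [PP23] asked how the complexity of equilibria on directed networks depends on the benefit function. For $E=\{0,1\}$, excluding ties, they proved a dichotomy for pure equilibria. They showed that mixed equilibria of the best-shot game are PPAD-hard to approximate, and conjectured the same for every benefit function outside their tractable cases. Do Dinh and Hollender [DH24] then located the point at which hardness ends. Computing an $\varepsilon$-well-supported equilibrium of the best-shot game is PPAD-hard for $\varepsilon<\min\{p,1-p\}$ and trivial otherwise.

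Similar thresholds separate PPAD-hardness from polynomial time in many other problems. The threshold is $1/6$ for threshold games and $1/3$ for well-supported equilibria of two-action polymatrix games [DFHM22]. Tight bounds are known for two-action graphical games [DFHM23]. More recently, the threshold was shown to be $1/6$ for generalized circuits [KM26], and a root of a polynomial of degree nine for a clearing problem in financial networks [Čer26].

It is natural to ask whether these results are instances of a general law. Constraint satisfaction has such laws: every finite constraint language is tractable or NP-complete [Bul17, Zhu20], and, given Unique Games hardness, has a tight approximation threshold [Rag08]. Does every public good have a tight threshold, and can it be computed from $(E,b,p)$?

**Our contribution.** Unless PPAD = FP, the answer to both questions is no. Our main result (Theorem 3.1) gives one menu $E$ with the following property. Let $\kappa(w,y)\in[0,1]$ be a polynomial-time computable dyadic number, measuring the error of a candidate solution $y$ to an instance $w$. Suppose that achieving error zero is in PPAD. Then there are $b$ and $p$ such that, for every $\varepsilon\in[0,1)$,

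> computing an $\varepsilon$-Nash equilibrium for $(E,b,p)$ is polynomial-time Turing equivalent to finding $y$ with $\kappa(w,y)\le\varepsilon$.

The same $\varepsilon$ appears on both sides. The upper bound produces well-supported equilibria on all directed graphs. The lower bound holds for ordinary approximate equilibria on undirected graphs of bounded degree. We derive three consequences.

- Every problem in PPAD is equivalent to the equilibrium problem of a public good. One good can pass through any finite decreasing chain of such problems as $\varepsilon$ grows (Corollary 4.1).
- If PPAD ≠ FP, there is a public good whose equilibrium problem becomes strictly easier with every increase of $\varepsilon$ in $[0,1)$. For every $\varepsilon\in(0,1)$, it is neither in FP nor PPAD-hard (Corollary 4.2).
- A tight threshold can equal $1/\pi$ or an uncomputable number. If PPAD ≠ FP, it is undecidable whether the equilibrium problem of a given public good is PPAD-hard (Corollary 4.3).

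Our menu is very large and consists of positive quantities, and our benefit functions are not concave. The results therefore say nothing about binary menus or diminishing returns. Payoffs are not normalized. Rescaling a good so that its payoffs have range one divides every $\varepsilon$ by a constant that depends on the good.

**Techniques and related ideas.** The main difficulty is the upper bound. A game that can simulate a computation can usually be rewired to simulate any other, and is then PPAD-hard. We need a game in which no network is harder than the chosen problem.

In our game, players either raise an alarm or take part in a locally checkable certificate. A certificate shows that the network is not a proper grid, or else it fills the grid with a computation verifying a candidate $y$. The error of $y$ is a binary number spread over many players, and mixed strategies convert it exactly into the regret of each of them. If the players on a proper grid raise the alarm instead, they switch on a Pure-Circuit instance whose solutions have error zero.

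Feder and Vardi [FV98] used grid encodings of computations to show that slight extensions of constraint satisfaction capture all of NP. Theirs is the closest precedent we know. Computations inside locally checkable labelings go back to Naor and Stockmeyer [NS95], and pointers to a structural defect are a standard device in that area, as in [BBOS18]. The gate simulation follows [DFHM22], and the diagonalization in Corollary 4.2 follows Ladner [Lad75].

## 2 Preliminaries

We define the games, the approximation problems that they will capture, and the Pure-Circuit problem.

### 2.1 Public Goods Games

**Definition 1 (Public good).** A *public good* is a triple $(E,b,p)$, where $E\subset\mathbb N$ is finite and nonempty, $b:\mathbb N\to\mathbb Q$ is nondecreasing and eventually constant, and $p>0$ is rational. On a directed graph without loops or parallel arcs, it defines the game with action set $E$ and the payoffs $u_v$ above. An undirected graph is treated as a symmetric directed graph.

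**Definition 2 (Approximate equilibria).** In a mixed strategy profile, the *regret* of a player is her best-response payoff minus her expected payoff. The profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if every regret is at most $\varepsilon$. It is *$\varepsilon$-well-supported* (an $\varepsilon$-WSNE) if every action played with positive probability has expected payoff within $\varepsilon$ of a best response.

Every $\varepsilon$-WSNE is an $\varepsilon$-NE. Neither notion changes if we add to a player's payoff a term independent of her own action. In computational statements, profiles have rational probabilities.

### 2.2 Approximation Problems

**Definition 3 (Error function).** An *error function* consists of a polynomial $q$ and a polynomial-time computable map $\kappa$. To each instance $w\in\{0,1\}^*$ and candidate $y\in\{0,1\}^{q(|w|)}$, it assigns a dyadic rational $\kappa(w,y)\in[0,1]$, written in binary. The problem $\kappa_\varepsilon$ asks, given $w$, for a candidate $y$ with $\kappa(w,y)\le\varepsilon$.

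A search problem *reduces* to another if a polynomial-time oracle algorithm solves it for every choice of valid oracle answers. Two problems are *equivalent* if each reduces to the other.

### 2.3 Pure-Circuit

**Definition 4 (Pure-Circuit [DFHM22]).** An instance consists of nodes and gates. Each node is the output of exactly one gate, and the nodes of a gate are distinct. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following conditions.

- A NOT gate has one input and a NOR gate has two. The output is $1$ if all inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

The *interaction graph* joins each input of a gate to each output of that gate.

**Theorem 2.1 ([DFHM22, Corollary 2.3]).** *Pure-Circuit with NOT, NOR and PURIFY gates is PPAD-complete, even when every node has total degree at most $3$ in the interaction graph.*

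## 3 Reductions in Both Directions

**Theorem 3.1.** *There are a menu $E$ and an integer $\Delta$ with the following property. For every error function $\kappa$ with $\kappa_0\in\mathrm{PPAD}$, there is a public good $(E,b,p)$, with $b$ and $p$ integral, that satisfies the following for every $\varepsilon\in[0,1)$.*

*(a) Given any directed graph, one can compute in polynomial time a list of instances $w_i$. From any candidates $y_i$ with $\kappa(w_i,y_i)\le\varepsilon$, one can compute in polynomial time an $\varepsilon$-WSNE on that graph.*

*(b) Given $w$, one can compute in polynomial time an undirected graph $G_w$ of maximum degree at most $\Delta$. From any $\varepsilon$-NE on $G_w$, one can compute in polynomial time a candidate $y$ with $\kappa(w,y)\le\varepsilon$.*

*Hence computing an $\varepsilon$-NE or an $\varepsilon$-WSNE, on directed or on undirected graphs, is equivalent to $\kappa_\varepsilon$. Moreover, $b$ and $p$ can be computed from $q$ and a program for $\kappa$.*

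Sections 3.1 and 3.2 build the certificates. Section 3.3 constructs the game, and Sections 3.4 and 3.5 prove (a) and (b).

### 3.1 Tilings

A *rectangle* is a set $\{0,\dots,n\}\times\{0,\dots,h\}$ with $n,h\ge0$. A *letter* is an element of $\{0,1,\#,\square\}$.

A *tile system* is a finite set of tiles with horizontal and vertical compatibility relations, a set of *left* tiles, and a set of *bottom* tiles for each letter. A *tiling* of a rectangle over a word $\sigma_0\cdots\sigma_n$ puts a tile at each point. Adjacent tiles must be compatible, column $0$ must hold left tiles, and $(i,0)$ must hold a bottom tile for $\sigma_i$.

Our tiles have a *mode* $\mu\in\{0,+,-\}$ and a *digit* in $\{0,1\}$. In every tiling, all tiles will have the same mode, and all tiles in column $i$ will have the same digit $\beta_i$. The *value* of the tiling is
$$\tau=\sum_{i=0}^{n-1}\beta_i2^{-i-1}.$$
Given functions $F_0,F_+,F_-$, its *cost* is $F_\mu(\tau)$. The modes $+$ and $-$ allow one tile system, and hence one menu, to serve every $\kappa$.

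**Lemma 3.2.** *There is a tile system such that, for every error function $\kappa$, there are affine functions $F_0,F_+,F_-$ with integer coefficients, an integer $k$, and a polynomial $r$ with the following properties.*

*(a) Given a rectangle and a word for its bottom row, one can compute an instance $w$. From any $y$ with $\kappa(w,y)<1$, one can compute a tiling of cost at most $\kappa(w,y)$. Both steps take time polynomial in the number of points.*

*(b) Let $n\ge r(|w|)$. From any tiling of $\{0,\dots,n\}^2$ over $\#^kw\,\square\cdots\square$ of cost less than $1$, one can read off a candidate $y$ such that $\kappa(w,y)$ is at most the cost.*

*Proof.* Consider deterministic Turing machines with a one-way infinite tape. The tape has a work track and three read-only tracks: an input track of letters, a binary witness track, and a binary digit track. A machine that does not reject keeps running forever.

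A *checker* is a program that receives a binary string $w$, can read the witness and digit tracks, and may reject. Fix an effective enumeration of checkers. We define three machines. Each parses its input as a maximal prefix $\#^e$ followed by a maximal binary string $w$, and ignores the rest.

- $\mathcal U_0$ simulates checker number $e$ on $w$, with polynomial overhead for each fixed $e$.
- $\mathcal U_+$ rejects unless the digit track begins with $0^e1$.
- $\mathcal U_-$ rejects unless the digit track begins with $1^e$.

We use the usual tableau tiles. A tape symbol records the four tracks, and also the state if the head is present. A tile is a mode $\mu$ with a triple of tape symbols. Its first entry may instead be an end marker, and its middle entry must not carry the rejecting state. Its digit is that of the middle entry.

Adjacent tiles must have equal modes, and horizontally adjacent triples must overlap consistently. The middle entry of an upper tile must result from applying the local transition rule of $\mathcal U_\mu$ to the triple below. On triples that occur in no configuration, this rule keeps the middle entry. Left tiles are those beginning with the end marker. In a bottom tile for $\sigma$, the middle entry has input letter $\sigma$ and a blank work track. It carries the head, in the initial state, if the tile is a left tile, and no head otherwise.

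Given $\kappa$, let $k$ be the number of the following checker. It takes the first $q(|w|)$ witness bits as $y$ and computes $\kappa(w,y)$. It rejects unless $\kappa(w,y)<1$ and the digit track begins with the binary digits of $\kappa(w,y)$ after the point. Set
$$F_0(x)=x,\qquad F_+(x)=2^{k+2}x-1,\qquad F_-(x)=2-2^k(1-x).$$

(a) Pad the word with $\square$ and parse it to obtain $e$ and $w$. The tableau of any non-rejecting run restricts to a tiling of the rectangle, however small the rectangle is. We choose the run as follows, padding the digits with zeros.

- If $e=k$, run $\mathcal U_0$ with witness $y$ and the digits of $\kappa(w,y)$. The cost is $\tau\le\kappa(w,y)$.
- If $e>k$, run $\mathcal U_+$ with digits $0^e1$. Then $\tau\le2^{-e-1}$, so the cost is at most $0$.
- If $e<k$, run $\mathcal U_-$ with digits $1^e$. Then $\tau\le1-2^{-e}$, so the cost is at most $0$.

(b) On input $\#^kw$, each machine completes its test within a polynomial number $r_0(|w|)>k+|w|$ of steps, whatever the other tracks contain. Let $r=2r_0$. The bottom row of a tiling is the beginning of an initial configuration. By induction on $j$, the middle entry at $(i,j)$ agrees with the run from that configuration whenever $i+j\le n$. The run therefore does not reject, and every digit it tests contributes to $\tau$.

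In mode $+$ we would have $\tau\ge2^{-k-1}$, and in mode $-$ we would have $\tau\ge1-2^{-k}$. Either gives cost at least $1$. So the mode is $0$, and the witness track holds a candidate with $\kappa(w,y)\le\tau$. ∎

The next lemma divides the value of a tiling among its columns using only local terms. For $n\ge1$ and $\xi\in\mathbb R^n$, define the *shares*
$$S_0(\xi)=\beta_0+\xi_1,\qquad S_i(\xi)=\beta_i+\xi_{i+1}-2\xi_i\quad(0<i<n),\qquad S_n(\xi)=-\xi_n .$$
Let $\omega_i=2^{-i-1}$ for $i<n$, and $\omega_n=2^{-n}$. These weights sum to $1$.

**Lemma 3.3.** *For every $\xi$, we have $\sum_i\omega_iS_i(\xi)=\tau$. One can compute in polynomial time a vector $\bar\xi\in[-1,1]^n$ with $S_i(\bar\xi)=\tau$ for every $i$.*

*Proof.* In the weighted sum, $\xi_i$ receives coefficient $2^{-i}$ from $S_{i-1}$ and $-2^{-i}$ from $S_i$. Only the digits remain.

For the second claim, let $\tau_i=\sum_{j=i}^{n-1}\beta_j2^{i-j-1}\in[0,1)$. Then $\tau_0=\tau$, $\tau_n=0$ and $2\tau_i=\beta_i+\tau_{i+1}$. Substitution shows that $\bar\xi_i=\tau_i-\tau$ works. ∎

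### 3.2 Certificates on Arbitrary Networks

A *structure* is a finite set of *cells*, each with a letter, together with five partial maps $\mathsf R,\mathsf L,\mathsf U,\mathsf D,\mathsf X$ from cells to cells, called *moves*. For a word $u$ of moves, $vu$ is the cell reached from $v$ by applying them from left to right, if it exists.

A rectangle with letters is a structure. Its five moves add $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$ and $(1,1)$ respectively, and are undefined when they would leave the rectangle.

Let $W$ be the set of the $781$ words of at most four moves, including the empty word $\emptyset$. A cell $v$ is *regular* if there is a point $z$ of some rectangle such that, for all $u\in W$:

- $vu$ is defined if and only if $zu$ is defined;
- $zu=z$ implies $vu=v$.

Players cannot observe whether two cells are equal. We use colors so that they can certify that two cells are *different*.

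A *label* consists of a letter, a *color* in $\{1,\dots,1561\}$, and a *mark*. The mark is a tile, $\mathsf{error}$ or $\mathsf{idle}$. A *view* is a partial map $\Lambda$ from $W$ to labels that is defined at $\emptyset$. The letter and mark of a view are those of $\Lambda(\emptyset)$. A view *looks regular* if there is a point $z$ of some rectangle such that, for all $u\in W$:

- $\Lambda(u)$ is defined if and only if $zu$ is defined;
- $zu=z$ implies that $\Lambda(u)$ and $\Lambda(\emptyset)$ have the same color.

**Definition 5 (Legal view).** A view $\Lambda$ is *legal* if it satisfies the condition for its mark.

1. *Mark $\mathsf{error}$.* The view does not look regular, or one of $\Lambda(\mathsf R),\Lambda(\mathsf U)$ is defined and marked $\mathsf{error}$.
2. *Mark $\mathsf{idle}$.* At least one of $\Lambda(\mathsf L),\Lambda(\mathsf D)$ is defined.
3. *A tile $\theta$.* If defined, $\Lambda(\mathsf R)$ and $\Lambda(\mathsf U)$ are marked with tiles that may lie to the right of $\theta$ and above $\theta$, respectively. If $\Lambda(\mathsf L)$ is undefined, $\theta$ is a left tile. If $\Lambda(\mathsf D)$ is undefined, $\theta$ is a bottom tile for the letter of $\Lambda$.

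A *labeling* gives each cell $v$ a label $\mathrm{lab}(v)$ containing the letter of $v$. The view of $v$ is then $u\mapsto\mathrm{lab}(vu)$. The labeling is legal if all these views are legal.

**Lemma 3.4.** *(a) In any structure, one can find in polynomial time disjoint sets of cells, called blocks, on each of which the five moves act exactly as in a rectangle. They have the following property: any tilings of the blocks over their bottom rows extend, in polynomial time, to a legal labeling with no tiles outside the blocks.*

*(b) The marks of any legal labeling of a rectangle form a tiling over its bottom row.*

*Proof.* (a) Call a cell *bad* if some walk from it using $\mathsf R$ and $\mathsf U$ is infinite or reaches a non-regular cell. Walks of length zero count. All other cells are *good*. Bad cells can be found by graph search, and the $\mathsf R$- and $\mathsf U$-successors of a good cell are good. Every good cell $v$ has three properties.

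1. If $v\mathsf R$ is defined, then $v\mathsf{RL}=v$. If $v\mathsf U$ is defined, then $v\mathsf{UD}=v$.
2. If $v\mathsf R$ is defined, each of $\mathsf U,\mathsf D$ is defined at $v\mathsf R$ exactly when it is defined at $v$. If $v\mathsf U$ is defined, the same holds for $\mathsf R,\mathsf L$ at $v\mathsf U$.
3. The cell $v\mathsf X$ is defined exactly when both $v\mathsf R$ and $v\mathsf U$ are. In that case, $v\mathsf{RU}=v\mathsf{UR}=v\mathsf X$.

Everything except the last equalities is immediate from the regularity of $v$. For those, let $v'=v\mathsf{RU}$. Regularity of $v$ gives $v'\mathsf{DL}=v$. Since $v'$ is also regular, $v'\mathsf{DLUR}=v'\mathsf{DLX}=v'$, as required.

A *root* is a good cell at which $\mathsf L$ and $\mathsf D$ are undefined. For a root $v$, let $n$ and $h$ be maximal such that $v\mathsf R^n$ and $v\mathsf U^h$ are defined. Write $v_{ij}=v\mathsf R^i\mathsf U^j$.

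We claim that, for each $j\le h$, the cells $v_{0j},\dots,v_{nj}$ exist and are consecutive under $\mathsf R$, with $\mathsf L$ undefined at the first and $\mathsf R$ undefined at the last. This holds for $j=0$. If it holds for $j$, property 2 shows that $\mathsf U$ is defined on the whole row if $j<h$, and nowhere on it if $j=h$. In the first case, properties 2 and 3 give the claim for $j+1$.

By property 2, $\mathsf D$ is undefined on row $0$. Properties 1 and 3 now determine all remaining moves, and they are those of a rectangle. The indices $i$ and $j$ are the numbers of times that $\mathsf L$ and $\mathsf D$, respectively, can be applied to $v_{ij}$. Also, $v=v_{ij}\mathsf L^i\mathsf D^j$. Hence the cells $v_{ij}$ are distinct, and different roots give disjoint sets. These sets are the blocks.

To choose colors, join $v$ to $vu$ whenever $u\in W$ and $vu$ is defined and different from $v$. Every subgraph with $m$ vertices has at most $780m$ edges, so it has a vertex of degree at most $1560$. A greedy algorithm therefore finds a proper coloring with $1561$ colors. Under this coloring, the view of a non-regular cell does not look regular.

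Mark the blocks with their tiles, the bad cells with $\mathsf{error}$, and all other cells with $\mathsf{idle}$. Each bad cell is non-regular or has a bad successor under $\mathsf R$ or $\mathsf U$. Each idle cell is good and is not a root. So every view is legal.

(b) In a rectangle, every view looks regular, whatever the colors. A cell $(i,j)$ marked $\mathsf{error}$ with $i+j$ maximal would thus have an illegal view, so this mark does not occur. The cell $(0,0)$ cannot be idle, so it carries a tile. The third condition of Definition 5 then forces a tiling of the whole rectangle. ∎

### 3.3 Construction of the Game

We first give the players types and describe their payoffs. We then realize all types with a single benefit function.

**Types and actions.** Each type $t$ has a set $A_t$ of actions. These sets are taken to be disjoint, so an action identifies its type.

- The *dummy* type has one action.
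- A *cell type* is a pair $(\chi,\sigma)$ of a *phase* $\chi\in\mathbb Z_7$ and a letter $\sigma$. Its actions are the triples $(\Lambda,\xi,\zeta)$, where $\Lambda$ is either a legal view with letter $\sigma$ or the symbol $\mathsf{alarm}$, $\xi\in\{-1,1\}$ is a *coin*, and $\zeta\in\{0,1\}$ is a *switch*. If $\Lambda$ is a view marked with a tile, only $\zeta=0$ is allowed.
- A *gate type* is a triple $(\ell,j,I)$, with actions $0$ and $1$. Here $j\in[10]$ is its *name*, $I\subseteq[10]\setminus\{j\}$, and $\ell$ is one of
$$\ell_{\rm nor}(x)=72-144x,\qquad \ell_{\rm lo}(x)=144x-48,\qquad \ell_{\rm hi}(x)=144x-96 .$$

Number the non-dummy types $8,9,\dots,\Delta$. A player whose in-degree is in this range has the corresponding type, and every other player is a dummy. Every player may choose any action in $A=\bigcup_tA_t$. Actions outside her own type are called *foreign*. Neither $A$ nor $\Delta$ depends on $\kappa$.

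**Slots.** Fix a cell type of phase $\chi$, and let $M$ be a multiset of actions. Give the moves $\mathsf R,\mathsf L,\mathsf U,\mathsf D,\mathsf X$ the offsets $1,-1,2,-2,3$. For a move $f$, *slot $f$* holds the cell action in $M$ whose phase is $\chi$ plus the offset of $f$, provided that there is exactly one, counting multiplicity. Otherwise the slot is empty.

A view $\Lambda$ *agrees* with $M$ if, for every move $f$, one of the following holds.

- Slot $f$ is empty, and $\Lambda(fu)$ is undefined for all words $u$ of length at most $3$.
- Slot $f$ holds an action with a view $\Lambda'$, and $\Lambda(fu)=\Lambda'(u)$ for all such $u$. Equality includes the case where both sides are undefined.

In particular, an alarm in any slot causes disagreement.

**The bonus.** We define a quantity $c(M)$ that a cell can collect by turning on her switch. Suppose that slot $\mathsf D$ is empty and that slot $\mathsf U$ holds an action whose view is marked with a tile. Let $\mu$ and $\beta$ be the mode and digit of that tile. Let $\xi$ be the coin in slot $\mathsf U$, and let $\xi'$ be the coin in slot $\mathsf X$, if there is one. Set
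$$c(M)=\begin{cases}
F_\mu(\beta+\xi')&\text{if slot $\mathsf L$ is empty and slot $\mathsf X$ is not,}\\
F_\mu(\beta+\xi'-2\xi)&\text{if neither is empty,}\\
F_\mu(-\xi)&\text{if slot $\mathsf X$ is empty and slot $\mathsf L$ is not,}\\
F_\mu(0)&\text{if both are empty.}
\end{cases}$$
In all other situations, set $c(M)=0$. On the bottom row of a tiled rectangle, the bonus is $F_\mu$ applied to a share from Lemma 3.3. A cell that plays a tile forgoes the bonus, and this will be her regret.

**Payoffs.** Let $C=\max\{|F_\mu(x)|:\mu\in\{0,+,-\},\ |x|\le4\}$, so that $|c|\le C$ and $C\ge4$. Let $\nu$ be the number of legal views, and put $K=200C\nu^2$. For $a\in A_t$, define $g_t(a,M)$ as follows.

- For the dummy type, $g_t(a,M)=0$.
- For a cell type and $a=(\Lambda,\xi,\zeta)$,
$$g_t(a,M)=\zeta\,c(M)-K\cdot\mathbf 1[\Lambda\text{ is a view that disagrees with }M].$$
- For a gate type $(\ell,j,I)$, let $x$ count the gate actions in $M$ that equal $1$ and have a name in $I$. Then
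$$g_t(a,M)=a\cdot\ell(x)\cdot\mathbf 1[M\text{ contains an alarm}].$$

In each case, $g_t(a,M)$ is an integer and is unaffected by the elements of $A_t$ in $M$. Let $\Gamma\ge1$ be an integer bound on all $|g_t(a,M)|$ with $|M|\le\Delta+1$, and put $B=\Gamma+4\Gamma(\Delta+1)$.

**Lemma 3.5.** *One can identify $A$ with a menu $E$ that is independent of $\kappa$, and choose integral $b$ and $p$, so that the following holds in every graph.*

*Consider a player of type $t$ and in-degree at most $\Delta$, whose in-neighbors play the multiset $M$. Up to an additive term depending only on $M$, her payoff is $g_t(a,M)$ for $a\in A_t$, and at most $-B$ for a foreign action. For a player of in-degree greater than $\Delta$, the dummy action is always a best response.*

*Proof.* List the actions as $a_0,\dots,a_{m-1}$, with the dummy action first. Let $Q=\Delta+2$, and identify $a_j$ with the quantity $Q^m+Q^j$. A sum of at most $\Delta+1$ such quantities is less than $Q^{m+1}$, and its base-$Q$ expansion determines the multiset of summands. A sum of more than $\Delta+1$ quantities exceeds $Q^{m+1}$.

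Put $B'=B+2\Delta\Gamma$. For a multiset $M'$ of size $d+1$ with $0\le d\le\Delta$, let $t$ be the type of in-degree $d$, and define
$$\varphi(M')=\sum_{a\in M',\ a\in A_t}\big(B'+g_t(a,M')\big),$$
counting multiplicity. Choose an integer $p>2\max|\varphi|$. If $x$ is the sum of such a multiset $M'$, set $b(x)=px+\varphi(M')$. Set $b(0)=0$, and $b(x)=b(x-1)$ for every other $x$.

Then $b$ is nondecreasing, and it is constant from $Q^{m+1}$ on. A player of in-degree greater than $\Delta$ thus prefers the smallest quantity, which is the dummy action.

For any other player, the payoff of $a$ is $\varphi(M+a)$ plus $p$ times the sum of $M$. Let
$$\psi(M)=\sum_{a'\in M,\ a'\in A_t}\big(B'+g_t(a',M)\big).$$
If $a\in A_t$, then $\varphi(M+a)=\psi(M)+B'+g_t(a,M)$, because $g_t$ ignores elements of $A_t$ in its second argument. If $a$ is foreign, then $\varphi(M+a)\le\psi(M)+2\Delta\Gamma=\psi(M)+B'-B$. ∎

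This is the public good of Theorem 3.1. It is computable from the checker number $k$, which proves the last sentence of the theorem. From now on we omit the additive term in Lemma 3.5.

### 3.4 From Solutions to Equilibria

*Proof of Theorem 3.1(a).*

**Construction.** The players of cell type in the given graph form a structure. Letters are given by the types. The cell $vf$ is the unique in-neighbor of $v$ whose phase is that of $v$ plus the offset of $f$. It is undefined if there is not exactly one such in-neighbor.

Find the blocks of Lemma 3.4(a), and list the instance that Lemma 3.2(a) gives for each block. Given candidates of error at most $\varepsilon$, tile each block at cost at most $\varepsilon$ and extend the tilings to a legal labeling.

Dummies play the dummy action, gate players play $0$, and each cell plays her view. In a block with $n,h\ge1$, the cell $(i,1)$ for $1\le i\le n$ randomizes her coin so that its mean is the number $\bar\xi_i$ from Lemma 3.3. All other coins are $1$. Cells in blocks set $\zeta=0$. Every other cell sets $\zeta=1$ exactly when her expected bonus is positive. This is well defined because bonuses do not depend on switches. All these steps take polynomial time.

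**Correctness.** Dummies play best responses. Nobody raises an alarm, so both actions of a gate player earn $0$ and are best responses.

Every played view agrees with the actions of the in-neighbors with probability one. No action of a cell earns more than $\max\{0,\mathbb E[c]\}$, and cells outside the blocks earn exactly that.

A cell in a block earns $0$ from every action in her support. Her bonus is $0$ unless she lies on the bottom row and $h\ge1$. In that case, if $n\ge1$, her expected bonus is $F_\mu(S_i(\bar\xi))=F_\mu(\tau)$, because $F_\mu$ is affine. If $n=0$, it is $F_\mu(0)=F_\mu(\tau)$. This is the cost of the tiling, which is at most $\varepsilon$. The profile is therefore an $\varepsilon$-WSNE. ∎

### 3.5 From Equilibria to Solutions

*Proof of Theorem 3.1(b).*

**Construction.** Since $\kappa_0\in\mathrm{PPAD}$, Theorem 2.1 turns $w$ into a Pure-Circuit instance of total degree at most $3$. Any solution of that instance yields a candidate of error zero. Give its nodes names in $[10]$ so that nodes within undirected distance two have different names. This can be done greedily, as each node conflicts with at most nine others.

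Choose a polynomially bounded $n\ge r(|w|)$ such that $(n+1)^2$ is at least the number of circuit nodes. The graph $G_w$ has three parts.

1. There is a cell for each point $(i,j)$ of $\{0,\dots,n\}^2$, with phase $i+2j \bmod 7$. The bottom row spells $\#^kw\,\square\cdots\square$, and all other letters are $\square$. Each cell $v$ is joined to $v\mathsf R$, $v\mathsf U$ and $v\mathsf X$, when these exist.
2. There is a gate player for each circuit node, with the edges of the interaction graph. Her set $I$ consists of the names of her inputs. Outputs of NOT and NOR gates use $\ell_{\rm nor}$. The two outputs of a PURIFY gate use $\ell_{\rm lo}$ and $\ell_{\rm hi}$. Each gate player is also joined to one cell, and different gate players use different cells.
3. So far all degrees are at most $7$. Attach leaves to each player until her degree is the number of her intended type. The leaves are dummies.

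The cells adjacent to a given cell have distinct phase offsets among $\pm1,\pm2,\pm3$. So, when no neighbor plays a foreign action, slot $f$ of $v$ holds the action of $vf$, and is empty if $vf$ is undefined.

**Correctness.** Let $\mathbf s$ be an $\varepsilon$-NE with $\varepsilon<1$. We first remove foreign actions at a small loss. We will return to $\mathbf s$ for the exact estimate.

A best response earns at least $-\Gamma$, and a foreign action earns at most $-B$. So each player uses foreign actions with probability at most
$$\delta=\frac1{B-\Gamma}=\frac{1}{4\Gamma(\Delta+1)}.$$
Let $\mathbf s'$ be obtained by conditioning each strategy on non-foreign actions. We claim:

> (∗) Under $\mathbf s'$, no player gains more than $2$ by deviating to an action of her own type.

To see this, fix a player and such a deviation. Raise her payoff from foreign actions to $-\Gamma$. Her gain from the deviation is then a random variable in $[-2\Gamma,2\Gamma]$ with mean at most $\varepsilon$ under $\mathbf s$. Condition on the event that neither she nor any neighbor plays a foreign action. This event has probability at least $1-(\Delta+1)\delta$, so the mean changes by at most $4\Gamma(\Delta+1)\delta=1$. This proves (∗).

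**Case 1: under $\mathbf s'$, every cell raises the alarm with probability greater than $1/2$.**

Let $x_v$ be the probability that gate player $v$ plays $1$ under $\mathbf s'$. Her neighbors with names in $I$ are exactly her inputs. By independence, action $1$ earns the alarm probability of her cell times $\ell(x)$, where $x$ is the sum of $x_z$ over her inputs $z$. Action $0$ earns $0$. By (∗),
$$\ell(x)\ge24\ \Rightarrow\ x_v\ge\tfrac56,\qquad\qquad \ell(x)\le-24\ \Rightarrow\ x_v\le\tfrac16 .$$
Decode $[0,\frac16]$ as $0$, $[\frac56,1]$ as $1$, and everything else as $\bot$.

- *NOT and NOR gates.* If all inputs decode to $0$, then $x\le\frac13$ and $\ell_{\rm nor}(x)\ge24$. If some input decodes to $1$, then $\ell_{\rm nor}(x)\le-48$.
- *PURIFY gates.* The output using $\ell_{\rm lo}$ decodes to $0$ if $x\le\frac16$, and to $1$ if $x\ge\frac12$. The output using $\ell_{\rm hi}$ decodes to $0$ if $x\le\frac12$, and to $1$ if $x\ge\frac56$. So one output is always in $\{0,1\}$, and inputs in $\{0,1\}$ are copied.

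We obtain a solution of the circuit, and hence a candidate of error zero.

**Case 2: under $\mathbf s'$, some cell plays a view with probability at least $1/2$.**

*Extracting a tiling.* By raising the alarm with a suitable switch, a cell can earn $\max\{0,\mathbb E[c]\}$. This is at least $\mathbb E[\zeta c]$, since her switch is independent of her neighbors' actions. So (∗) gives, for every cell $v$,
$$\Pr_{\mathbf s'}[\,v\text{ plays a view that disagrees with her neighbors' actions}\,]\le 2/K. \tag{1}$$

If $v$ plays a view with probability at least $1/2$, then each cell $vf$ raises the alarm with probability at most $4/K\le1/2$. As the grid is connected, every cell plays a view with probability at least $1/2$.

Let $\Lambda_v$ be a most likely view of $v$. It has probability at least $1/(2\nu)$. Since $1/(4\nu^2)>2/K$, inequality (1) forces $\Lambda_v(fu)=\Lambda_{vf}(u)$ for all $|u|\le3$ whenever $vf$ exists. It also forces $\Lambda_v(fu)$ to be undefined whenever $vf$ does not exist.

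Put $\mathrm{lab}(v)=\Lambda_v(\emptyset)$. Induction on $|u|$ gives $\Lambda_v(u)=\mathrm{lab}(vu)$ for all $u\in W$. So this labeling is legal, and by Lemma 3.4(b) its marks form a tiling. Let $\mu$ be its mode and $\tau$ its value. By Lemma 3.2(b), it suffices to prove
$$F_\mu(\tau)\le\varepsilon. \tag{2}$$

*Bounding departures from the tiling.* From here on, all probabilities refer to the original profile $\mathbf s$. Under $\mathbf s$, each cell $v$ plays a non-foreign action with view $\Lambda_v$ with probability at least $(1-\delta)/(2\nu)\ge1/(4\nu)$.

Call an action of a cell $z$ *faithful* if it has the type of $z$ and carries a view $\Lambda$ with $\Lambda(\emptyset)=\mathrm{lab}(z)$. Let $v_i=(i,0)$, let $M_i$ be the random multiset played by her neighbors, and set
$$\alpha_i=\Pr[\Lambda_{v_i}\text{ disagrees with }M_i],\qquad \gamma_i=\Pr[\text{the action of }v_i\text{ is not faithful}].$$
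Call slot $f$ of $v_i$ *correct* if it holds a faithful action played by $v_if$, or if it is empty and $v_if$ is undefined. We claim that
$$\Pr[\text{slot }f\text{ of }v_i\text{ is not correct}]\le2\alpha_i. \tag{3}$$

If $v_if$ is undefined, an incorrect slot causes disagreement, so (3) holds. Suppose that $z=v_if$ exists. An empty slot causes disagreement. So does a slot holding an unfaithful action of $z$: that action has the right phase, so it carries an alarm or a view with a different label at $\emptyset$. These events have total probability at most $\alpha_i$.

The remaining possibility is that the slot holds the action of another neighbor. Let $\rho$ be the probability that $z$ does not play a cell action of her own phase. Let $\eta\le\Delta\delta\le1/2$ be the probability that some other neighbor of $v_i$ plays a cell action of that phase. By independence, the remaining possibility has probability at most
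$$\rho\eta\le\rho(1-\eta)\le\Pr[\text{slot }f\text{ is empty}]\le\alpha_i .$$
This proves (3).

Apply (3) to slot $\mathsf R$ of $v_{i-1}$ and to slot $\mathsf L$ of $v_1$. This gives $\gamma_i\le2\alpha_{i-1}$ for $i\ge1$, and $\gamma_0\le2\alpha_1$. Since $\omega_i\le\omega_{i-1}$ and $\omega_0\le2\omega_1$, we obtain
$$\sum_i\omega_i\gamma_i\le6\sum_i\omega_i\alpha_i. \tag{4}$$

*Summing the regrets.* Let $\xi_j$ be the random coin of the cell $(j,1)$, taken to be $1$ if her action has no coin. When all five slots of $v_i$ are correct, $c(M_i)=F_\mu(S_i(\xi))$. Both quantities always lie in $[-C,C]$. By (3), raising the alarm with $\zeta=1$ would therefore earn $v_i$
$$\mathbb E[c(M_i)]\ \ge\ \mathbb E[F_\mu(S_i(\xi))]-20C\alpha_i .$$

Now consider what $v_i$ actually earns. Faithful actions carry a tile, so they have $\zeta=0$ and earn at most $0$. Those with view $\Lambda_{v_i}$ earn $-K\alpha_i$. Unfaithful actions earn at most $C$. Her expected payoff is thus at most $C\gamma_i-K\alpha_i/(4\nu)$. Since her regret is at most $\varepsilon$,
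$$\varepsilon\ \ge\ \mathbb E[F_\mu(S_i(\xi))]-C\gamma_i+\Big(\frac K{4\nu}-20C\Big)\alpha_i .$$

Average these inequalities with the weights $\omega_i$. Since $F_\mu$ is affine, Lemma 3.3 and (4) give
$$\varepsilon\ \ge\ F_\mu(\tau)+\Big(\frac K{4\nu}-26C\Big)\sum_i\omega_i\alpha_i\ \ge\ F_\mu(\tau).$$
This is (2).

The profile $\mathbf s'$, the applicable case, and the circuit solution or tiling can all be computed from $\mathbf s$ in polynomial time. This completes the proof of Theorem 3.1. ∎

## 4 Consequences for Tight Inapproximability

All public goods in this section use the menu of Theorem 3.1. We write $\mathrm{Nash}_\varepsilon$ for any one of the four equilibrium problems in that theorem. Solutions of PPAD problems are padded to a fixed polynomial length.

**Corollary 4.1 (Prescribed phases).** *Let $P_1,\dots,P_m\in\mathrm{PPAD}$, where each $P_{j+1}$ reduces to $P_j$. Let $0=\varepsilon_1<\dots<\varepsilon_{m+1}=1$ be dyadic rationals. There is a public good for which $\mathrm{Nash}_\varepsilon$ is equivalent to $P_j$ whenever $\varepsilon_j\le\varepsilon<\varepsilon_{j+1}$.*

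*Proof.* Let an instance be a pair $(i,x)$. A candidate has error $0$ if it solves instance $x$ of $P_i$, and error $\varepsilon_{i+1}$ otherwise. Malformed instances always have error $0$. Then $\kappa_0\in\mathrm{PPAD}$.

For $\varepsilon\in[\varepsilon_j,\varepsilon_{j+1})$, instances with $i<j$ are trivial, and the others require a solution of $P_i$. So $\kappa_\varepsilon$ is equivalent to $P_j$, and Theorem 3.1 applies. ∎

Taking $m=1$ realizes any problem in PPAD. As another example, one good is PPAD-hard on $[0,\frac14)$, equivalent to a CLS-complete problem on $[\frac14,\frac12)$, equivalent to solving simple stochastic games on $[\frac12,\frac34)$, and in FP from $\frac34$ on. The required containments are in [DP11].

These phases do not depend on exact ties. Changing every value of $b$ by at most $\eta$ changes each payoff difference by at most $2\eta$. Each phase therefore survives, except within distance $2\eta$ of its endpoints.

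For the next two results, fix a PPAD-complete problem $P$. Let $\rho$ map $\mathbb N$ to the dyadic rationals in $[0,1]$, with $\rho(n)$ computable in time polynomial in $n$. Define
$$\kappa^\rho(w,y)=\begin{cases}0&\text{if $y$ solves instance $w$ of $P$,}\\ \rho(|w|)&\text{otherwise.}\end{cases}$$
This is an error function, and $\kappa^\rho_0\in\mathrm{PPAD}$.

**Corollary 4.2 (No threshold).** *If $\mathrm{PPAD}\ne\mathrm{FP}$, there is a public good such that, for all $0\le\varepsilon<\varepsilon'<1$, the problem $\mathrm{Nash}_\varepsilon$ does not reduce to $\mathrm{Nash}_{\varepsilon'}$. In particular, for every $\varepsilon\in(0,1)$, the problem $\mathrm{Nash}_\varepsilon$ is neither in FP nor PPAD-hard.*

*Proof.* Effectively enumerate all pairs $(d_i,\mathcal M_i)$, for $i\ge0$, of a dyadic rational in $(0,1)$ and a clocked polynomial-time oracle machine. Choose the enumeration so that $d_i$ is computable in time polynomial in $i$.

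Let $O_m$ be the oracle that returns the lexicographically first solution of $P$ on instances shorter than $m$, and the all-zero candidate on all others. With this oracle, $\mathcal M_i$ is an ordinary polynomial-time algorithm. Since $P\notin\mathrm{FP}$, it fails to solve infinitely many instances.

Let $w(i,m)$ be the first such instance of length at least $m$. Let $H(i,m)$ be one more than the maximum of its length and the lengths of all queries made on it. Exhaustive search computes $H$. Set $n_0=0$ and
$$n_{i+1}=H(i,n_i)+\text{the number of steps used to compute }H(i,n_i).$$
Put $\rho(n)=d_i$ for $n_i\le n<n_{i+1}$. To evaluate $\rho(n)$ in polynomial time, compute $n_1,n_2,\dots$ until a term exceeds $n$ or an evaluation of $H$ takes more than $n$ steps.

Suppose that a machine $\mathcal M$ reduces $\kappa^\rho_\varepsilon$ to $\kappa^\rho_{\varepsilon'}$. Choose $i$ with $\mathcal M_i=\mathcal M$ and $\varepsilon<d_i\le\varepsilon'$. Consider the oracle that follows $O_{n_i}$ on lengths below $n_{i+1}$ and returns solutions of $P$ on all other lengths. It is valid for $\kappa^\rho_{\varepsilon'}$. With this oracle, $\mathcal M$ fails to output a solution of $P$ on $w(i,n_i)$. Every other candidate for that instance has error $d_i>\varepsilon$, a contradiction. Theorem 3.1 now gives the first claim.

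Finally, let $\varepsilon\in(0,1)$. If $\mathrm{Nash}_\varepsilon$ were in FP, it would reduce to $\mathrm{Nash}_{(1+\varepsilon)/2}$. If it were PPAD-hard, then $\mathrm{Nash}_0$, being equivalent to $\kappa^\rho_0$, would reduce to it. Both are excluded by the first claim. ∎

**Corollary 4.3 (Uncomputable thresholds).**

*(a) Let $\varepsilon^*$ be the limit of a computable, strictly decreasing sequence of dyadic rationals in $(0,1)$. There is a public good for which $\mathrm{Nash}_\varepsilon$ is PPAD-hard for every $\varepsilon\le\varepsilon^*$ and in FP for every $\varepsilon>\varepsilon^*$.*

*(b) From a Turing machine $\mathcal M$, one can compute a public good with the following property. If $\mathcal M$ halts, then $\mathrm{Nash}_0\in\mathrm{FP}$. Otherwise, $\mathrm{Nash}_\varepsilon$ is PPAD-hard for every $\varepsilon<1$. Hence, if $\mathrm{PPAD}\ne\mathrm{FP}$, it is undecidable whether $\mathrm{Nash}_{1/2}$ is PPAD-hard for a given public good.*

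*Proof.* (a) Let $\rho(n)$ be the last term of the sequence produced within $n$ steps, or $1$ if there is none. If $\varepsilon\le\varepsilon^*$, then $\rho(n)>\varepsilon$ for all $n$, so $\kappa^\rho_\varepsilon$ is $P$. If $\varepsilon>\varepsilon^*$, every candidate is acceptable on all but finitely many instances. Theorem 3.1 gives the claim for $\varepsilon<1$, and larger values follow by monotonicity.

(b) Let $\rho(n)=0$ if $\mathcal M$ halts within $n$ steps, and $\rho(n)=1$ otherwise. If $\mathcal M$ halts, then $\kappa^\rho_0$ is trivial on all but finitely many instances. Otherwise, $\kappa^\rho_\varepsilon$ is $P$ for every $\varepsilon<1$. The public good given by Theorem 3.1 is computable from $\mathcal M$. ∎

Part (a) applies to $\varepsilon^*=1/\pi$. It also applies to the uncomputable number $\frac12-\sum_{i\in\mathcal H}4^{-i}$, where $\mathcal H\subseteq\{1,2,\dots\}$ is the halting set. In both cases, the game is specified by a finite table of integers.

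## 5 Open Problems

Our results leave open which restrictions restore a threshold law.

- How small can the menu in Theorem 3.1 be? Do three quantities suffice?
- Does every public good with a concave benefit function have a tight threshold? This class includes the best-shot game, whose threshold for $\varepsilon$-NE was asked for in [DH24] and is not determined here.
- Is there an analogue of Theorem 3.1 for exact equilibria that captures problems in FIXP? The games constructed here always have rational exact equilibria.

## References

[BBOS18] A. Balliu, S. Brandt, D. Olivetti, and J. Suomela. Almost global problems in the LOCAL model. *DISC*, 2018.

[BK07] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory* 135, 2007.

[Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[Čer26] M. Čertík. Sharp approximation thresholds for clearing financial networks with credit default swaps. arXiv:2611.00855, 2026.

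[DFHM22] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[DFHM23] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Tight inapproximability for graphical games. *AAAI*, 2023. arXiv:2209.15151.

[DH24] J. Do Dinh and A. Hollender. Tight inapproximability of Nash equilibria in public goods games. arXiv:2402.14198, 2024.

[DP11] C. Daskalakis and C. Papadimitriou. Continuous local search. *SODA*, 2011.

[FV98] T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing* 28, 1998.

[KM26] P. Kanellopoulos and T. Melissourgos. Tight inapproximability for generalized circuits. arXiv:2610.26772, 2026.

[Lad75] R. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22, 1975.

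[NS95] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing* 24, 1995.

[PP23] C. Papadimitriou and B. Peng. Public goods games in directed networks. *Games and Economic Behavior* 139, 2023.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

[Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM* 67, 2020.
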